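\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short convergence proof for the two-marginal\\ GenCol algorithm by merging dual potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genetic Column Generation (GenCol) solves discrete optimal transport problems while storing at most $\beta(\ell_1+\ell_2)$ of the $\ell_1\ell_2$ unknowns. Friesecke and Penka proved that for $\beta\ge 2$ it converges almost surely to an exact solution, whatever the cost and the marginals. Here we give a simpler proof, which needs neither $c$-cyclical monotonicity nor the existence of sparse optimizers. It rests on one operation: two pairs of dual potentials are merged by taking the maximum of the first components and the minimum of the second. As a by-product, the number of new configurations needed to lower the cost falls from $\ell_1+\ell_2-1$ to $\min\{\ell_1,\ell_2\}$, and $\beta\ge 3/2$ suffices.
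\end{abstract}

\section{Introduction}

An optimal transport problem between measures on $\ell_1$ and $\ell_2$ points is a linear program with $\ell_1\ell_2$ unknowns, often too many to store. The GenCol algorithm \cite{FSV,FP22} keeps only a small working set of configurations. It adds randomly proposed ones which violate a dual constraint, and deletes old unused ones when the set grows too large.

Convergence is not automatic. An accepted configuration may change only the dual solution, and might be deleted before it becomes useful. Friesecke and Penka \cite[Thm.~5.1, Cor.~5.2]{FP} overcame this difficulty. They showed that, with positive probability, at most $\ell_1+\ell_2-1$ consecutive additions improve a non-optimal plan, and deduced almost sure convergence when there is room for $2(\ell_1+\ell_2)$ configurations.

The key point is to find a small {\it fixed} set in which every dual solution violates a constraint for as long as the cost stalls. Two constructions appear in \cite{FP}.
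\begin{itemize}
\item The main proof takes an improving permutation from the theorem that $c$-cyclical monotonicity implies optimality. It bounds its length by the sparsity theorem for extremal plans, and sums the slackness relations along it.
\item A second argument \cite[Sec.~6.1]{FP}, valid for any number of marginals, takes a cheaper plan of small support from the sparsity theorem and integrates the dual constraints against it. This is the simplest earlier proof known to us. Kukharenko and Sanit\`a \cite[Thm.~2]{KS}, building on Kabadi and Punnen \cite{KP}, use a cheaper vertex in a similar way to bound the number of degenerate simplex pivots.
\end{itemize}
Both obtain a primal object from a structure theorem and then translate it into a statement about potentials. We work with the potentials alone, and take a {\it minimal set with the required property}. There is then nothing to translate, and one pointwise inequality shows that this set has at most one element in each row. No cycle, sparse competitor or dimension count is involved. The only result quoted in the proof is linear programming duality, on which both earlier arguments rely as well.

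Several ideas are borrowed. The scheme of exhausting a fixed set is that of \cite{FP}, and is also familiar from Clarkson's algorithm \cite{Cl}. The max--min operation is the one with which Shapley and Shubik \cite{SS} showed that the core of an assignment game is a lattice. The statement of our Lemma~\ref{L:small} could also be derived from the classical negative cycle criterion for difference constraints \cite[Sec.~8.2]{Sch03}, and is related to the max-plus Helly theorem \cite{BH,GM}. Our contribution is its direct proof and the resulting analysis of GenCol.

\section{Dual certificates}\label{S:cert}

Let $X$ and $Y$ be finite sets with $|X|=\ell_1$ and $|Y|=\ell_2$, let $\mu_1,\mu_2$ be probability measures on them, and let $c\colon X\times Y\to\R$ be any cost. Write $\Pi(\mu_1,\mu_2)$ for the set of {\it plans}, i.e.\ of functions $\gamma\colon X\times Y\to[0,\infty)$ with marginals $\mu_1$ and $\mu_2$. Put
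\[
 m:=\min\{\ell_1,\ell_2\},\qquad Z:=\supp(\mu_1)\times\supp(\mu_2),
\]
and note that every plan is supported in $Z$. The transport problem reads
\begin{equation}\label{OT}\tag{OT}
 \text{minimize }\ \F[\gamma]:=\langle c,\gamma\rangle\ \text{ over }\gamma\in\Pi(\mu_1,\mu_2).
\end{equation}
The {\it gain} of a pair of potentials $u=(u_1,u_2)\in\R^X\times\R^Y$ is the function
\[
 g_u(x,y):=u_1(x)+u_2(y)-c(x,y).
\]
A set $\Omega\subset X\times Y$ is {\it feasible} if it contains the support of a plan. The reduced problem on such a set and its dual are
\begin{align}
 &\text{minimize }\ \F[\gamma]\ \text{ over }\gamma\in\Pi(\mu_1,\mu_2)\text{ with }\supp(\gamma)\subset\Omega,\label{ROT}\tag{ROT}\\
 &\text{maximize }\ J[u]:=\langle\mu_1,u_1\rangle+\langle\mu_2,u_2\rangle\ \text{ subject to }g_u\le 0\text{ on }\Omega.\label{DROT}\tag{D-ROT}
\end{align}
By linear programming duality \cite[Sec.~7.4]{Sch86}, both have solutions and their optimal values agree.

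\begin{dfn}
Let $\gamma$ be a plan and $A\subset X\times Y$. A pair of potentials $u$ is a {\it certificate for $\gamma$ on $A$} if
\[
 g_u=0\ \text{ on }\supp(\gamma)\qquad\text{and}\qquad g_u\le 0\ \text{ on }A.
\]
If there is no such pair, we call $A$ an {\it obstruction} for $\gamma$.
\end{dfn}

The marginal conditions give
\begin{equation}\label{eq:gap}
 \langle g_u,\eta\rangle=J[u]-\F[\eta]\qquad\text{for every plan }\eta,
\end{equation}
and with it the two usual halves of complementary slackness.
\begin{itemize}
\item[(D1)] {\it If $\gamma$ has a certificate $u$ on $Z$, then $\gamma$ solves \eqref{OT}.} Indeed, $\F[\gamma]=J[u]\le\F[\eta]$ for every plan $\eta$.
\item[(D2)] {\it If $\gamma$ solves \eqref{ROT}, then every solution $u$ of \eqref{DROT} is a certificate for $\gamma$ on $\Omega$.} Indeed, $\langle g_u,\gamma\rangle=0$, and all terms of this sum are nonpositive.
\end{itemize}

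\section{Sparsity of minimal obstructions}\label{S:small}

The following lemma is the heart of the proof.

\begin{lma}\label{L:small}
Every plan $\gamma$ which does not solve \eqref{OT} has an obstruction $S\subset Z$ with $|S|\le m$.
\end{lma}

\begin{proof}
By (D1), $Z$ is an obstruction. Let $S\subset Z$ be an inclusion-minimal one, and suppose that it contains two distinct points $r,s$ in the same row $\{x_0\}\times Y$. By minimality there are certificates $u$ on $S\setminus\{r\}$ and $v$ on $S\setminus\{s\}$. Passing from $u$ to $(u_1+t,u_2-t)$, $t\in\R$, does not change the gain, so we may assume $u_1(x_0)=v_1(x_0)$. Define
\[
 w_1:=\max\{u_1,v_1\},\qquad w_2:=\min\{u_2,v_2\}.
\]
At a point $(x,y)$ we have $g_w\le g_u$ if $w_1(x)=u_1(x)$, and $g_w\ge g_u$ if $w_2(y)=u_2(y)$; likewise for $v$. Therefore
\[
 \min\{g_u,g_v\}\le g_w\le\max\{g_u,g_v\},
\]
with equality on the left in the row of $x_0$. The inequalities give $g_w=0$ on $\supp(\gamma)$ and $g_w\le0$ on $S\setminus\{r,s\}$. The equality gives $g_w(r)\le g_v(r)\le 0$ and $g_w(s)\le g_u(s)\le0$. So $w$ is a certificate on $S$, a contradiction. Hence $|S|\le\ell_1$, and by symmetry $|S|\le\ell_2$.
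\end{proof}

\section{The GenCol algorithm}\label{S:algo}

Given the current plan $\gamma$, the configurations in $\supp(\gamma)$ are called {\it active} and the other elements of $\Omega$ {\it inactive}. The {\it children} of an active configuration $(x,y)$ are the points of
\[
 \bigl(\supp(\mu_1)\times\{y\}\bigr)\cup\bigl(\{x\}\times\supp(\mu_2)\bigr).
\]
Algorithm~\ref{A:GenCol} restates the method analyzed in \cite{FP}.

\begin{algorithm}[ht]
\caption{GenCol}\label{A:GenCol}
\begin{algorithmic}[1]
\Require a feasible set $\Omega$ and a parameter $\beta>1$
\Loop
 \State compute solutions $\gamma$ of \eqref{ROT} and $u$ of \eqref{DROT}
 \State search the children, in random order, for a point $r$ with $g_u(r)>0$
 \State if there is none, \Return $\gamma$; otherwise accept it: $\Omega\gets\Omega\cup\{r\}$
 \State if $|\Omega|>\beta(\ell_1+\ell_2)$, delete the oldest inactive configurations
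\EndLoop
\end{algorithmic}
\end{algorithm}

We follow the conventions of \cite[Secs.~4 and 5]{FP}.

{\it Line 2.} The solver keeps the previous plan as long as it remains a minimizer, and returns plans with at most $\ell_1+\ell_2-1$ active configurations. These two requirements will only be used in Corollary~\ref{C:conv}. The dual solution may be chosen arbitrarily.

{\it Line 3.} The order of parents and children is drawn afresh in each iteration. Every $(x,y)\in Z$ is a child, because $\mu_1(x)>0$ forces an active configuration in the row of $x$. It is therefore tried first with positive probability. As there are only finitely many active sets, there is a constant $p>0$ with the following property.
\begin{itemize}
\item[(P)] {\it Conditionally on the past, any given point of $Z$ with positive gain is the next one accepted with probability at least $p$.}
\end{itemize}

{\it Line 5.} This step is called {\it tail clearing}. Configurations may be deleted singly or in batches of any size, and age may be counted from insertion or as time spent inactive. We only use that, while the plan is unchanged, a newly accepted configuration is younger than the inactive ones already present.

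\section{Convergence}\label{S:conv}

Since $m\le\ell_1+\ell_2-1$, the next result contains \cite[Thm.~5.1]{FP}. The plan need not be an extreme point.

\begin{thm}\label{T:main}
Let the cost and the marginals be arbitrary, let $\Omega$ be feasible, and let $\gamma$ solve \eqref{ROT} but not \eqref{OT}. With probability at least $p^m>0$, at most $m$ consecutive passes through lines 2--4 of Algorithm~\ref{A:GenCol} produce a set $\tilde\Omega\supset\Omega$ with $|\tilde\Omega\setminus\Omega|\le m$ and
\[
 \min\bigl\{\F[\eta]:\eta\in\Pi(\mu_1,\mu_2),\ \supp(\eta)\subset\tilde\Omega\bigr\}<\F[\gamma].
\]
\end{thm}

\begin{proof}
Take $S$ from Lemma~\ref{L:small}. As long as the reduced minimum equals $\F[\gamma]$, the plan $\gamma$ solves the reduced problem on the current set $\Omega'$. By (D2), the current dual solution is then a certificate for $\gamma$ on $\Omega'$. It is not a certificate on $S$, so
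\begin{equation}\label{eq:hit}
 \text{some point of $S\setminus\Omega'$ has positive gain.}
\end{equation}
By (P), this point is accepted next with probability at least $p$. Each such step shrinks $S\setminus\Omega'$, so after at most $|S|\le m$ of them the minimum has dropped.
\end{proof}

It remains to take tail clearing into account. The case $\beta\ge2$ of the following statement is \cite[Cor.~5.2]{FP}.

\begin{cor}\label{C:conv}
Let $\beta\ge3/2$. For every cost, all marginals and every feasible initial set, GenCol almost surely reaches an exact solution of \eqref{OT} after finitely many iterations, and keeps it from then on.
\end{cor}

\begin{proof}
Active configurations are never deleted, so the cost never increases, and the plan changes only when the cost drops. The cost is determined by $\Omega$ and thus takes finitely many values. It is therefore enough to show that a non-optimal plan $\gamma$ is almost surely left.

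Take $S$ from Lemma~\ref{L:small}. While the plan is $\gamma$, statement \eqref{eq:hit} holds by (D2), whatever has been deleted. So the algorithm does not stop, and each iteration adds a point of $S$ to the working set with conditional probability at least $p$.

Suppose that this happens $2m+1$ times in a row with the plan equal to $\gamma$. Two of the first $m+1$ added points coincide, so one of the added points was deleted during the first $m$ of these iterations. At the end of that clearing all older inactive configurations are gone, and the working set lies in $\supp(\gamma)\cup S$. It stays there, and since
\begin{equation}\label{eq:room}
 |\supp(\gamma)\cup S|\le\ell_1+\ell_2-1+m\le\beta(\ell_1+\ell_2),
\end{equation}
no further clearing takes place. The last $m+1$ added points are thus distinct elements of $S$, which is impossible.

Hence, whatever the past, $\gamma$ is left within $2m+1$ iterations with probability at least $p^{2m+1}$. It survives $n$ such blocks with probability at most $(1-p^{2m+1})^n$, which tends to $0$.
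\end{proof}

\subsubsection*{Remarks.}
The proof is now complete. We add two comments on the constants.
\begin{enumerate}
\item {\it The bound $m$ in Theorem~\ref{T:main} is attained.} Let $X=Y=\{1,\dots,m\}$, $m\ge2$, with uniform marginals, let $\Omega$ be the diagonal, and let $\gamma$ be the plan supported there. Put $c(i,i)=0$, $c(i,i+1)=-1$ with indices modulo $m$, and $c=m$ elsewhere. The cyclic shift is cheaper than $\gamma$. The pair $u_1(i)=i$, $u_2(j)=-j$ is a certificate for $\gamma$ on the complement of $\{(m,1)\}$. By \eqref{eq:gap}, every plan cheaper than $\gamma$ charges $(m,1)$, and by cyclic symmetry it charges all $m$ points $(i,i+1)$.

\item {\it If the solver returns extreme points of $\Pi(\mu_1,\mu_2)$, as the simplex method does, then Corollary~\ref{C:conv} holds for every $\beta>1$.} View $\supp(\gamma)$ as the edge set of a bipartite graph on $X\sqcup Y$. It has no cycle, since adding $\pm\varepsilon$ alternately along one would contradict extremality. So it has $\ell_1+\ell_2-|\supp(\gamma)|$ components. Two certificates satisfy $u_1(x)-v_1(x)=v_2(y)-u_2(y)$ on each edge $(x,y)$. Thus the normalization $u_1(x_0)=v_1(x_0)$ gives $u_1(x)=v_1(x)$ for all $x$ in the component of $x_0$, and the proof of Lemma~\ref{L:small} applies whenever the first coordinates of $r$ and $s$ lie in the same component. Consequently $|S|\le\ell_1+\ell_2-|\supp(\gamma)|$, and \eqref{eq:room} can be replaced by $|\supp(\gamma)\cup S|\le\ell_1+\ell_2$.
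\end{enumerate}

\section{Conclusions}

Two-marginal GenCol converges because a non-optimal plan has an obstruction with at most one point per row and per column, and every dual solution exposes a missing point of it. The size bound comes from merging two certificates, and requires no information on the structure of optimal plans.

The merging step pairs a maximum in one marginal with a minimum in the other, and we make no claim for three or more marginals. For that case we refer to the argument by sparse plans in \cite[Sec.~6.1]{FP}.

\begin{thebibliography}{99}

\bibitem{BH}
W.~Briec and C.~Horvath, \emph{$\mathbb{B}$-convexity}, Optimization \textbf{53} (2004), 103--127.

\bibitem{Cl}
K.~L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM \textbf{42} (1995), no.~2, 488--499.

\bibitem{FP22}
G.~Friesecke and M.~Penka, \emph{The GenCol algorithm for high-dimensional optimal transport: general formulation and application to barycenters and Wasserstein splines}, arXiv:2209.09081 (2022).

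\bibitem{FP}
G.~Friesecke and M.~Penka, \emph{Convergence proof for the GenCol algorithm in the case of two-marginal optimal transport}, Math. Comp. \textbf{94} (2025), no.~351, doi:10.1090/mcom/3968. Numbering refers to the arXiv version.

\bibitem{FSV}
G.~Friesecke, A.~S. Schulz, and D.~V\"ogler, \emph{Genetic column generation: Fast computation of high-dimensional multimarginal optimal transport problems}, SIAM J. Sci. Comput. \textbf{44} (2022), no.~3, A1632--A1654.

\bibitem{GM}
S.~Gaubert and F.~Meunier, \emph{Carath\'eodory, Helly and the others in the max-plus world}, arXiv:0804.1361 (2008).

\bibitem{KP}
S.~N. Kabadi and A.~P. Punnen, \emph{Anti-stalling pivot rule for linear programs with totally unimodular coefficient matrix}, Mathematical Programming and Game Theory for Decision Making, World Scientific, 2008.

\bibitem{KS}
K.~Kukharenko and L.~Sanit\`a, \emph{On the number of degenerate simplex pivots}, arXiv:2311.15799 (2023).

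\bibitem{Sch86}
A.~Schrijver, \emph{Theory of linear and integer programming}, Wiley, 1986.

\bibitem{Sch03}
A.~Schrijver, \emph{Combinatorial optimization: Polyhedra and efficiency}, Springer, 2003.

\bibitem{SS}
L.~S. Shapley and M.~Shubik, \emph{The assignment game I: The core}, Internat. J. Game Theory \textbf{1} (1971), 111--130.

\end{thebibliography}

\end{document}
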